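# An elementary proof of the convergence rate for structured functional additive regression

Claude

*Autonomous unpublished manuscript*

**Summary.** Zhu, Yao and Zhang (2014) showed that the COSSO estimator of a functional additive model converges at the rate $n^{-2/5}$, although its covariates are estimated functional principal component scores. Their proof rests on metric entropy, a weighted empirical process inequality and an expansion of the fitted function about the true scores. We give a self-contained proof that needs none of these. Conditionally on the estimated scores, one orthogonal projection splits the noise into a part that is small and a part that the penalty absorbs. Both parts are controlled by their variances. The two cases of the theorem then follow from a single inequality, with two moments of the regression errors and without one of the original assumptions.

*Keywords:* Additive models; COSSO; Functional data analysis; Principal components; Projection argument; Rate of convergence.

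## 1. Introduction

The functional additive model of Müller and Yao (2008) expresses the mean of a scalar response as a sum of smooth functions of the functional principal component (FPC) scores of a random curve. To select and estimate these functions together, Zhu et al. (2014) applied the COSSO penalty of Lin and Zhang (2006) to transformed scores. Their main result, Theorem 1 of that paper, says that for densely observed curves the rate of convergence is the one available when the scores are known. The method was extended to partially linear models with several curves by Wong et al. (2019), and smooth backfitting with estimated scores was studied by Jeon and Van Bever (2022).

Rates for penalized additive regression are usually derived from entropy bounds and the empirical process theory of van de Geer (2000); see Lin and Zhang (2006) and Tan and Zhang (2017). The proof of Zhu et al. (2014), which is the only one of their theorem known to us, applies this theory at the true scores. The estimator is computed at the estimated scores, so it must first be expanded about the true ones. This produces five remainder terms, whose treatment requires a preliminary bound on the derivatives of the estimator and an assumption comparing derivatives with $L^2$ norms. The resulting inequality has fractional powers and is solved case by case. In addition, the empirical process bound is stated for errors with finite variance but is justified by an argument for sub-Gaussian errors.

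Two observations remove these steps. First, the estimated scores do not involve the responses, so they can be treated as a fixed design. Second, on any fixed design, the noise that remains after projecting out piecewise linear functions is dominated by the penalty. This follows from Taylor's formula and a variance calculation.

The projection idea is not ours. Dalalyan et al. (2017) used it for the Lasso, and Wang et al. (2016) used a spectral version on graphs. Closest to our argument is Ortelli and van de Geer (2021), who projected onto piecewise polynomials to analyse trend filtering with Gaussian noise on a regular grid. Their $\ell_1$ penalty leads to a maximum of noise variables and hence to a logarithmic factor. For the COSSO penalty an integral of squares takes the place of that maximum, and its expectation can be bounded directly. Second moment bounds of this kind are familiar for quadratically penalized splines (Eggermont and LaRiccia, 2009). Our contribution is to combine these ideas into a short and complete proof of the theorem of Zhu et al. (2014).

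Section 2 gives the model and the theorem, and Section 3 compares the two proofs. Appendix A defines the estimated scores, and Appendix B contains the assumptions on the curves and all proofs.

## 2. Penalized functional additive model regression

Let $x_1,\dots,x_n$ be i.i.d. copies of a random curve $X$ on $\mathcal T=[0,a]$ with mean $\mu$ and covariance operator $G$. We observe $x_{ij}=x_i(t_{ij})+e_{ij}$, $j=1,\dots,N_i$. The measurement errors $e_{ij}$ are i.i.d., independent of the curves, with mean zero and variance $\nu^2$. Write $\lambda_1\ge\lambda_2\ge\cdots$ and $\phi_1,\phi_2,\dots$ for the eigenvalues and orthonormal eigenfunctions of $G$, and $\xi_{ik}=\langle x_i-\mu,\phi_k\rangle$ for the FPC scores.

### 2.1. Model and methodology

Fix an integer $s$ and a transformation $\Psi$ with values in $[0,1]$. Put $\zeta_{ik}=\Psi(\xi_{ik},\lambda_k)$ and $\boldsymbol\zeta_i=(\zeta_{i1},\dots,\zeta_{is})^\top$. Let $\mathcal F^s$ consist of the functions $g(\boldsymbol\zeta)=b_0+\sum_{k=1}^s g_k(\zeta_k)$ in which each $g_k$ belongs to the second order Sobolev space on $[0,1]$ and has integral zero. The COSSO penalty is the seminorm

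$$
J(g)=\sum_{k=1}^s\|g_k\|,\qquad \|g_k\|^2=\Big(\int_0^1g_k'\Big)^2+\int_0^1(g_k'')^2 .
$$

The model is

$$
y_i=f_0(\boldsymbol\zeta_i)+\epsilon_i,\qquad f_0\in\mathcal F^s. \tag{1}
$$

Conditionally on the curves and their measurements, the $\epsilon_i$ are assumed to be uncorrelated, with mean zero and variance at most $\sigma^2$. This includes independent errors of variance $\sigma^2$ that are independent of the predictor data.

With the estimated scores $\widehat{\boldsymbol\zeta}_i$ of Appendix A, the estimator $\widehat f$ is any minimizer over $\mathcal F^s$ of

$$
Q(f)=\frac1n\sum_{i=1}^n\{y_i-f(\widehat{\boldsymbol\zeta}_i)\}^2+\tau_n^2J(f). \tag{2}
$$

### 2.2. Theoretical properties

The error is measured at the true scores, through $\|g\|_n^2=n^{-1}\sum_i g(\boldsymbol\zeta_i)^2$. We keep the assumption labels of Zhu et al. (2014). Conditions (b.1)–(b.3) on the dense design are given in Appendix B, and the condition on the transformation is as follows.

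**(a.2)** $\Psi$ is differentiable in each argument, and there are constants $C$ and $\gamma<0$ such that $|\partial_\xi\Psi(\xi,\lambda)|\le C\lambda^\gamma$ and $|\partial_\lambda\Psi(\xi,\lambda)|\le C\lambda^\gamma|\xi|$.

Their assumption (a.1), which bounds the derivatives of members of $\mathcal F^s$ in terms of their $L^2$ norms, is not needed.

**Theorem 1.** *In model (1), suppose that (a.2) and (b.1)–(b.3) hold. Let $L=L_n$ be non-random and satisfy, for all large $n$,*

$$
J(f_0)\le L,\qquad n^{-1/2}\le L\le n^{1/8},\qquad \tau_n^{-1}=n^{2/5}L^{3/10}. \tag{3}
$$

*Then $\|\widehat f-f_0\|_n=O_p(n^{-2/5})L^{1/5}$ and $J(\widehat f)=L\,O_p(1)$, uniformly over such $f_0$ and $L$. In particular, the following hold for fixed $f_0$.*

*(i) If $J(f_0)>0$ and $\tau_n^{-1}=n^{2/5}J^{3/10}(f_0)$, then $\|\widehat f-f_0\|_n=O_p(n^{-2/5})J^{1/5}(f_0)$ and $J(\widehat f)=J(f_0)O_p(1)$.*

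*(ii) If $J(f_0)=0$ and $\tau_n^{-1}=n^{1/4}$, then $\|\widehat f-f_0\|_n=O_p(n^{-1/2})$ and $J(\widehat f)=O_p(n^{-1/2})$.*

Statements (i) and (ii) make up Theorem 1 of Zhu et al. (2014). They are the cases $L=J(f_0)$ and $L=n^{-1/2}$ of the general statement.

## 3. Discussion

The simplification lies in Lemma 3 and the proof of Theorem 1 below. Lemma 3 replaces the entropy bound, and the chaining and peeling behind the weighted empirical process inequality, by two variance calculations. Its bound is linear in $J$, so the basic inequality is solved in one step. We pass to the true scores only after $J(\widehat f)$ has been bounded. For this reason no expansion of $\widehat f$ about the true scores, and no preliminary bound on its derivatives, is required.

Lemmas 1 and 2 are standard facts about smoothing and principal components. We prove them so that nothing depends on the lemmas of Zhu et al. (2014), where the smoothing step is only sketched. Beyond calculus and elementary probability, the whole argument uses only the spectral theorem and Weyl's inequality.

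The proof also shows how little is required of the estimated scores. They must be computed from the predictor data alone, and their root mean square error $D$, defined in (6), must satisfy $DL=O_p(n^{-2/5}L^{1/5})$. Thus (i) holds for any such scores with $D=O_p(n^{-2/5})$. Since $D\le1$ always, (ii) holds however inaccurate the scores are, and in particular for sparsely observed curves.

## Appendix A: The estimation procedure

Each curve is recovered by local linear smoothing with kernel $K$ and bandwidth $b_i$. That is, $\widehat x_i(t)=p(0)$, where $p$ is the affine function minimizing

$$
\sum_jK(u_j)\{x_{ij}-p(u_j)\}^2,\qquad u_j=(t_{ij}-t)/b_i. \tag{4}
$$

Put $\widehat\mu=n^{-1}\sum_i\widehat x_i$ and $\widehat G=n^{-1}\sum_i(\widehat x_i-\widehat\mu)\otimes(\widehat x_i-\widehat\mu)$. Let $\widehat\lambda_1\ge\widehat\lambda_2\ge\cdots$ and $\widehat\phi_1,\widehat\phi_2,\dots$ be the eigenvalues and orthonormal eigenfunctions of $\widehat G$. Then

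$$
\widehat\xi_{ik}=\langle\widehat x_i-\widehat\mu,\widehat\phi_k\rangle,\qquad \widehat\zeta_{ik}=\Psi(\widehat\xi_{ik},\widehat\lambda_k).
$$

If $\widehat\lambda_k=0$, set $\widehat\zeta_{ik}=0$. The proof of Lemma 2 shows that, for $k\le s$, this has probability tending to zero.

## Appendix B: Technical assumptions and proofs

We first make explicit the conventions that are implicit in Zhu et al. (2014).

- The first $s$ scores are identifiable: $\delta=\min_{k\le s}(\lambda_k-\lambda_{k+1})>0$, and signs are chosen so that $\langle\widehat\phi_k,\phi_k\rangle\ge0$. Their bound on $\widehat\phi_k-\phi_k$ uses both.
- The kernel is non-negative and does not vanish identically on either side of the origin, as is true of every symmetric density.
- The grids and bandwidths are non-random.

Each condition below is implied by the condition with the same label in that paper. Throughout, $c$ and $C$ are positive constants that may change from line to line and do not depend on $n$, $i$ or $t$.

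**(b.1)** $X$ is almost surely twice continuously differentiable on $\mathcal T$, with $E\|X\|_{L^2}^4<\infty$ and $E\|X''\|_{L^2}^2<\infty$.

**(b.2)** For some $m=m(n)\to\infty$, the largest spacing of the points $0,t_{i1},\dots,t_{iN_i},a$ is $O(m^{-1})$, uniformly in $i$.

**(b.3)** For some $b=b(n)$ with $(mb)^{-1}+b^4=O(n^{-1})$, we have $cb\le b_i\le Cb$ for all $i$. The kernel is continuous and supported in a bounded interval $[-R,R]$.

**Lemma 1.** *Under (b.1)–(b.3), $\max_iE\|\widehat x_i-x_i\|_{L^2}^2=O(n^{-1})$.*

*Proof of Lemma 1.* Fix $i$ and $t$, and write $K_j=K(u_j)$ as in (4).

We begin with the variance. Fix an interval on each side of the origin on which $K\ge c$. For large $n$, one of the two, say $I$, satisfies $t+b_iI\subset\mathcal T$. By (b.2) and $mb\to\infty$, the first and last thirds of $I$ each contain at least $cmb$ of the $u_j$. In particular (4) has a unique minimizer. If $u$ is in the first third, $u'$ is in the last and $p$ is affine, linear extrapolation gives $p(0)^2\le C\{p(u)^2+p(u')^2\}$. Summing over disjoint pairs,

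$$
\sum_jK_jp(u_j)^2\ge cmb\,p(0)^2. \tag{5}
$$

By the normal equations, $\widehat x_i(t)=\sum_j\omega_jx_{ij}$, where $\omega_j=K_j\ell(u_j)$ for a non-random affine function $\ell$. The fit reproduces affine functions, so $\ell(0)=\sum_j\omega_j\ell(u_j)=\sum_jK_j\ell(u_j)^2$. Then (5) gives $\ell(0)\le C/(mb)$, and hence

$$
E\Big(\sum_j\omega_je_{ij}\Big)^2=\nu^2\sum_j\omega_j^2\le\nu^2(\max K)\,\ell(0)\le C/(mb).
$$

For the bias, let $\eta$ be $x_i$ minus the line fitted at $t$ to the noiseless values $x_i(t_{ij})$. Thus $\widehat x_i(t)-x_i(t)=\sum_j\omega_je_{ij}-\eta(t)$. Let $W=\mathcal T\cap[t-Rb_i,t+Rb_i]$. The normal equation $\sum_jK_j\eta(t_{ij})=0$ forces $\eta$ to vanish at some $t^*\in W$. The normal equation $\sum_jK_j(t_{ij}-t^*)\eta(t_{ij})=0$ then shows that $\eta$ is not strictly monotone on $W$, so $\eta'$ also has a zero in $W$. As $\eta''=x_i''$,

$$
\eta(t)^2\le\Big(|W|\int_W|x_i''|\Big)^2\le(2Rb_i)^3\int_W(x_i'')^2 .
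$$

The integral of the right side over $t\in\mathcal T$ is at most $(2Rb_i)^4\|x_i''\|_{L^2}^2$. Therefore $E\|\widehat x_i-x_i\|_{L^2}^2\le C\{(mb)^{-1}+b^4\}=O(n^{-1})$. □

The next lemma bounds the error in the scores. Its eigenfunction step is the classical perturbation argument; see Lemma 4.3 of Bosq (2000).

**Lemma 2.** *Under (a.2) and (b.1)–(b.3),*

$$
D:=\Big(\frac1n\sum_{i=1}^n\max_{k\le s}|\widehat\zeta_{ik}-\zeta_{ik}|^2\Big)^{1/2}=O_p(n^{-1/2}). \tag{6}
$$

*Proof of Lemma 2.* Write $\widetilde x_i=x_i-\mu$ and $\widehat x_i-\widehat\mu=\widetilde x_i+d_i$. Put $A^2=n^{-1}\sum_i\|d_i\|_{L^2}^2$ and $B^2=n^{-1}\sum_i\|\widetilde x_i\|_{L^2}^2$, so that $B=O_p(1)$. Centring does not increase a sum of squares, so Lemma 1 gives

$$
A^2\le\frac1n\sum_i\|\widehat x_i-x_i\|_{L^2}^2+\Big\|\frac1n\sum_i\widetilde x_i\Big\|_{L^2}^2=O_p(n^{-1}).
$$

In the Hilbert–Schmidt norm,

$$
\Delta:=\|\widehat G-G\|_S\le A^2+2AB+\Big\|\frac1n\sum_i\widetilde x_i\otimes\widetilde x_i-G\Big\|_S=O_p(n^{-1/2}),
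$$

because the last norm has second moment at most $E\|\widetilde x_1\|_{L^2}^4/n$.

Let $k\le s$. Weyl's inequality states that $|\widehat\lambda_k-\lambda_k|$ is at most the operator norm of $\widehat G-G$, and so at most $\Delta$. Hence $\|(G-\lambda_k)\widehat\phi_k\|_{L^2}\le2\Delta$. The rest of the spectrum of $G$ is at distance at least $\delta$ from the simple eigenvalue $\lambda_k$, so $\delta^2(1-\langle\widehat\phi_k,\phi_k\rangle^2)\le4\Delta^2$. By the choice of sign,

$$
\|\widehat\phi_k-\phi_k\|_{L^2}^2=2(1-\langle\widehat\phi_k,\phi_k\rangle)\le8\Delta^2/\delta^2 .
$$

With probability tending to one, $\Delta\le\lambda_s/2$, and then $\lambda_k,\widehat\lambda_k\ge\lambda_s/2>0$. Note that $\widehat\xi_{ik}-\xi_{ik}=\langle d_i,\widehat\phi_k\rangle+\langle\widetilde x_i,\widehat\phi_k-\phi_k\rangle$. Changing first $\lambda$ and then $\xi$ in $\Psi$, we obtain from (a.2) that, on this event,

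$$
|\widehat\zeta_{ik}-\zeta_{ik}|\le C\big(|\xi_{ik}|\Delta+|\widehat\xi_{ik}-\xi_{ik}|\big)\le C\big(\|d_i\|_{L^2}+\|\widetilde x_i\|_{L^2}\Delta\big).
$$

Thus $D\le C(A+B\Delta)$ with probability tending to one, which proves (6). □

For vectors in $\mathbb R^n$, write $(\boldsymbol z,\boldsymbol z')_n=n^{-1}\sum_iz_iz_i'$, with norm $\|\cdot\|_n$. For $g\in\mathcal F^s$, let $Tg$ and $\widehat Tg$ be the vectors with entries $g(\boldsymbol\zeta_i)$ and $g(\widehat{\boldsymbol\zeta}_i)$, so that $\|g\|_n=\|Tg\|_n$. The following lemma is the main step. It makes no assumption on how the estimated scores are spread over $[0,1]^s$.

**Lemma 3.** *For every integer $q\ge1$ there are a decomposition $\boldsymbol\epsilon=\boldsymbol v+\boldsymbol w$ and a random variable $V\ge0$ such that*

$$
E\|\boldsymbol v\|_n^2\le\frac{2\sigma^2sq}{n},\qquad EV^2\le\frac{\sigma^2s}{nq^3},\qquad |(\boldsymbol w,\widehat Tg)_n|\le VJ(g)\quad\text{for all }g\in\mathcal F^s. \tag{7}
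$$

*Proof of Lemma 3.* Condition on the curves and their measurements, which fixes the $\widehat{\boldsymbol\zeta}_i$. Partition $[0,1]$ into $q$ intervals of length $1/q$, called cells. Let $S\subset\mathbb R^n$ be spanned by the vectors $\{p(\widehat\zeta_{ik})\}_{i=1}^n$, where $k\le s$ and $p$ is affine on each cell, with jumps allowed. Then $S$ contains the constant vectors and $\dim S\le2sq$.

Let $\boldsymbol v$ and $\boldsymbol w$ be the orthogonal projections of $\boldsymbol\epsilon$ onto $S$ and $S^\perp$. Since $E\boldsymbol\epsilon\boldsymbol\epsilon^\top\preceq\sigma^2I_n$, we have $E\|\boldsymbol v\|_n^2\le\sigma^2\dim(S)/n$, which is the first bound. For the same reason,

$$
E(\boldsymbol w,\boldsymbol z)_n^2\le\sigma^2\|\boldsymbol z\|_n^2/n\qquad\text{for each fixed }\boldsymbol z\in\mathbb R^n. \tag{8}
$$

Let $h(t,u)=\max(t-u,0)$ if $t$ and $u$ lie in the same cell, and $h(t,u)=0$ otherwise. Then $\int_0^1h(t,u)^2du\le q^{-3}$ for every $t$. Define

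$$
Z_k(u)=\frac1n\sum_{i=1}^nw_ih(\widehat\zeta_{ik},u),\qquad V^2=\sum_{k=1}^s\int_0^1Z_k(u)^2du .
$$

Applying (8) for each $k$ and $u$ and integrating gives the second bound.

Finally, Taylor's formula at the left end of each cell reads

$$
g_k(t)=p_k(t)+\int_0^1h(t,u)g_k''(u)\,du,
$$

with $p_k$ affine on each cell. As $\boldsymbol w\perp S$, the intercept of $g$ and the $p_k$ contribute nothing to $(\boldsymbol w,\widehat Tg)_n$. Hence

$$
|(\boldsymbol w,\widehat Tg)_n|=\Big|\sum_k\int_0^1Z_kg_k''\Big|\le V\sum_k\|g_k''\|_{L^2}\le VJ(g).\qquad\square
$$

*Proof of Theorem 1.* For $g\in\mathcal F^s$ we have $\sup|g_k'|\le|\int_0^1g_k'|+\int_0^1|g_k''|\le2\|g_k\|$, and so

$$
\|Tg-\widehat Tg\|_n\le2DJ(g). \tag{9}
$$

Let $\rho=n^{-2/5}L^{1/5}$ be the target rate. Condition (3) gives

$$
\tau_n^2L=\rho^2,\qquad n\tau_n^4=(n\rho^2)^{-3},\qquad n\rho^2\ge1,\qquad L\le n^{1/2}\rho .
$$

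Fix $M\ge1$ and apply Lemma 3 with $q=\lceil Mn\rho^2\rceil\le2Mn\rho^2$. Then $E\|\boldsymbol v\|_n^2\le4\sigma^2sM\rho^2$ and $EV^2\le\sigma^2s\tau_n^4/M^3$. By Markov's inequality, the event

$$
\|\boldsymbol v\|_n\le M\rho,\qquad V\le\tau_n^2/4,\qquad 2DL\le M\rho \tag{10}
$$

fails with probability at most $20\sigma^2s/M+P(2n^{1/2}D>M)$. This bound involves neither $f_0$ nor $L$. By Lemma 2, its upper limit in $n$ tends to zero as $M\to\infty$. It therefore suffices to bound $\|\widehat f-f_0\|_n/\rho$ and $J(\widehat f)/L$ on the event (10) by functions of $M$ alone.

Write $\boldsymbol y-\widehat Tf_0=\boldsymbol r+\boldsymbol w$, where $\boldsymbol r=\boldsymbol v+Tf_0-\widehat Tf_0$. By (9) and (10), $\|\boldsymbol r\|_n\le2M\rho$. Put $g=\widehat f-f_0$, so that $J(g)\le J(\widehat f)+L$. Expanding $Q(\widehat f)\le Q(f_0)$ and using (7) and (10),

$$
\begin{aligned}
\|\widehat Tg\|_n^2+\tau_n^2J(\widehat f)
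&\le2(\boldsymbol r,\widehat Tg)_n+2(\boldsymbol w,\widehat Tg)_n+\tau_n^2L\\
&\le\tfrac12\|\widehat Tg\|_n^2+2\|\boldsymbol r\|_n^2+\tfrac12\tau_n^2\{J(\widehat f)+L\}+\tau_n^2L .
\end{aligned}
$$

Rearranging,

$$
\|\widehat Tg\|_n^2+\tau_n^2J(\widehat f)\le4\|\boldsymbol r\|_n^2+3\tau_n^2L\le19M^2\rho^2 .
$$

Hence $J(\widehat f)\le19M^2L$ and $\|\widehat Tg\|_n\le5M\rho$. In particular $J(g)\le20M^2L$, and a second use of (9) and (10) gives

$$
\|\widehat f-f_0\|_n\le\|\widehat Tg\|_n+2DJ(g)\le5M\rho+20M^3\rho .\qquad\square
$$

## References

Bosq, D. (2000). *Linear Processes in Function Spaces: Theory and Applications*. New York: Springer.

Dalalyan, A. S., Hebiri, M., and Lederer, J. (2017). On the prediction performance of the Lasso. *Bernoulli 23*, 552–581.

Eggermont, P. P. B. and LaRiccia, V. N. (2009). *Maximum Penalized Likelihood Estimation, Volume II: Regression*. New York: Springer.

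Jeon, J. M. and Van Bever, G. (2022). Additive regression with general imperfect variables. arXiv:2212.05745.

Lin, Y. and Zhang, H. H. (2006). Component selection and smoothing in multivariate nonparametric regression. *Ann. Statist. 34*, 2272–2297.

Müller, H. G. and Yao, F. (2008). Functional additive models. *J. Am. Statist. Ass. 103*, 1534–1544.

Ortelli, F. and van de Geer, S. (2021). Prediction bounds for higher order total variation regularized least squares. *Ann. Statist. 49*, 2755–2773.

Tan, Z. and Zhang, C.-H. (2017). Penalized estimation in additive regression with high-dimensional data. arXiv:1704.07229.

van de Geer, S. (2000). *Empirical Processes in M-estimation*. Cambridge University Press.

Wang, Y.-X., Sharpnack, J., Smola, A. J., and Tibshirani, R. J. (2016). Trend filtering on graphs. *J. Mach. Learn. Res. 17*(105), 1–41.

Wong, R. K. W., Li, Y., and Zhu, Z. (2019). Partially linear functional additive models for multivariate functional data. *J. Am. Statist. Ass. 114*, 406–418.

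Zhu, H., Yao, F., and Zhang, H. H. (2014). Structured functional additive regression in reproducing kernel Hilbert spaces. *J. R. Statist. Soc. B 76*, 581–603.
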